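# Difference-In-Differences with Staggered Adoption under Arbitrary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies panels in which $N$ units adopt a treatment at random dates and never leave it. The outcome of each unit may be an arbitrary, unknown function of the current treatment status of all other units. With a single adoption date, the average direct effect then cannot be estimated consistently. We show that staggering the dates removes this obstacle. With $T$ periods and bounded outcomes, the standard Difference-In-Differences estimator recovers a weighted average of direct effects with squared error of order $1/N+1/T$. More generally, if each outcome depends on at most $m$ units and spillovers extend over $h$ periods, the minimax mean squared error over all designs and all estimators is of order $1/N+mh/(NT)$. We also give a conservative variance estimator and finite sample confidence intervals that require no knowledge of who affects whom.

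## 1 Introduction

This paper asks what can be learned about average treatment effects from panel data when units affect one another in unknown ways. The setting is the staggered adoption design of Athey and Imbens (2018). Each of $N$ units is observed for $T$ periods, starts treatment at a randomly assigned date, and stays treated. Potential outcomes are fixed, and the dates are the only source of randomness. This design-based view is most natural when the data cover a whole population, such as the states of a country or the firms in a market. Those are also the cases in which units are most likely to interact. Yet the analysis of Athey and Imbens, like its refinement by Roth and Sant'Anna (2023), rules out interference between units.

The usual remedy is to limit the interference, by assuming that it is sparse, local, or of a simple functional form. We show that under staggered random adoption no such limit is needed. Athey and Imbens discuss two exclusion restrictions, no anticipation and invariance to history. If the spillovers satisfy these restrictions, then each outcome may depend in any way on which other units are currently treated. The Difference-In-Differences (DID) estimator still estimates their weighted average of causal effects, with each unit's effect evaluated at the realized dates of the other units. Its squared error is of order $1/N+1/T$.

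The constants can be small. Suppose outcomes lie in $[0,1]$ and own effects obey the same two restrictions. With uniform adoption dates, a simple weighting estimator of the unweighted average effect has mean squared error at most
$$\frac1N+\frac1T+\frac{1+\log T}{NT}.$$
The first term is, to first order, the minimax risk of an ordinary experiment on $N$ units that do not interact at all (Sudijono, Dobriban and Tchetgen Tchetgen, 2026).

We then determine the limits of this phenomenon. If each outcome depends on at most $m$ units, and spillovers extend over $h$ periods, the minimax risk over all designs and estimators is $1/N+mh/(NT)$, up to absolute constants. Under unrestricted interference, consistency fails if either exclusion restriction is dropped, or if the number of adoption dates is bounded.

The closest earlier work is of two kinds. Sävje, Aronow and Hudgens (2021), whose assignment-conditional effects we use, prove consistency under unknown interference in a cross-section. They require the fraction of dependent pairs of units to vanish. Wang (2021) treats panels, including staggered ones, under a related restriction. Han, Bojinov and Basse (2021) allow arbitrary interference in long panels, but for this they draw a new, independent assignment in every period. Bojinov and Shephard (2019) and Papadogeorgou et al. (2022) also rely on repeated assignment. Here each unit is randomized once and switches at most once, so that assignments in neighboring periods are almost identical. To our knowledge, consistency under unrestricted interference has not been shown before for such designs.

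Several other papers are related. Cortez, Eichhorn and Yu (2022) use rollouts to estimate the effect of treating everyone when outcomes are low-degree polynomials in the treatments. Xu (2023), Sato and Sugasawa (2026) and Tagawa (2026) study DID with spatial or network structure. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) derive minimax bounds for experiments on a known network. Choi (2024) leaves interference unrestricted but studies different estimands.

Our methods come from probability theory. The variance bound adapts the spectral approach to noise sensitivity (Benjamini, Kalai and Schramm, 1999) and to time averages of Markov processes (Kipnis and Varadhan, 1986). The confidence intervals adapt the forward-backward martingale decomposition of Lyons and Zheng (1988).

## 2 Set Up

There are $N\ge2$ units and $T\ge2$ periods. Adoption dates take values in $\mathbb A=\{1,\dots,T,\infty\}$, where $\infty$ means never adopting. For each vector of dates $\mathbf a\in\mathbb A^N$, unit $i$ has a fixed potential outcome $Y_{it}(\mathbf a)$ in period $t$. We write $Y_{it}(a,\mathbf a_{-i})$ to separate its own date from the others, and set $w_{jt}=\mathbf 1_{a_j\le t}$. We observe the dates $\mathbf A$, the indicators $W_{it}=\mathbf 1_{A_i\le t}$, and the outcomes $Y_{it}=Y_{it}(\mathbf A)$.

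Define
$$\overline Y_t(a)=\frac1N\sum_{i=1}^N Y_{it}(a,\mathbf A_{-i}),\qquad \tau_{t,aa'}=\overline Y_t(a')-\overline Y_t(a),\qquad \overline\tau=\frac1T\sum_{t=1}^T\tau_{t,\infty1}.$$
Thus $\tau_{t,aa'}$ is the average effect on a unit of moving its own date from $a$ to $a'$, with everyone else adopting as they actually did. It is the panel version of the assignment-conditional effect of Halloran and Struchiner (1995) and Sävje, Aronow and Hudgens (2021).

Without interference these are exactly the estimands of Athey and Imbens. They are also nonrandom whenever spillovers enter additively. In general they depend on the realized assignment, as the average effect for the treated does. They are not the effect of treating all units rather than none, which cannot be estimated under arbitrary interference even in a cross-section (Basse and Airoldi, 2018).

Let $m\in\{1,\dots,N\}$ be such that each function $Y_{it}(\cdot)$ depends on the dates of at most $m-1$ units other than $i$. These units are unknown and may change with $i$ and $t$. The leading case is $m=N$, which is no restriction.

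## 3 Assumptions

We separate assumptions about the design, exclusion restrictions on the spillovers, and two auxiliary assumptions used only for some results.

### 3.1 The Design Assumption

**Assumption 1 (Random Adoption Date).** *The dates $A_1,\dots,A_N$ are independent, with $\mathrm{pr}(A_i=a)=\pi_a$ and $\underline\pi\equiv\min_{2\le a\le T}\pi_a>0$.*

Let $\Pi_t=\sum_{a\le t}\pi_a$. The number $\underline\pi$ measures how evenly adoption is spread over time. In the *uniform design*, $\pi_a=1/(T+1)$ for all $a$. Athey and Imbens fix the number of units with each date, and Theorem 3 covers that case.

### 3.2 Exclusion Restrictions

Fix integers $h_+,h_-\ge0$ with $h\equiv h_++h_-+1\le T$.

**Assumption 2 (Limited Anticipation of Spillovers).** *For all $j\ne i$, $Y_{it}(\mathbf a)$ is unchanged if a date $a_j>t+h_+$ is replaced by $\infty$.*

**Assumption 3 (Limited History of Spillovers).** *For all $j\ne i$, $Y_{it}(\mathbf a)$ is unchanged if a date $a_j\le t-h_-$ is replaced by $1$.*

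Together these say that other units matter only through their treatment status in periods $t-h_-,\dots,t+h_+$, which we call the *window* of $t$. For $h=1$ they are the two exclusion restrictions of Athey and Imbens, applied to the dates of other units. They do not restrict how an outcome depends on the unit's own date.

### 3.3 Auxiliary Assumptions

**Assumption 4 (Binary Own Treatment).** *$Y_{it}(\mathbf a)$ depends on $a_i$ only through $w_{it}$.*

**Assumption 5 (Bounded Outcomes).** *All potential outcomes lie in $[0,1]$.*

## 4 Difference-In-Differences Estimators under Interference

### 4.1 The Estimators

Let $\dot W_{it}$ be the residual from regressing $W_{it}$ on unit and period indicators. The DID estimator is
$$\hat\tau_{\rm did}=\frac{\sum_{i,t}\dot W_{it}Y_{it}}{\sum_{i,t}\dot W_{it}^2},$$
set to zero if the denominator vanishes. Its population weights are built from
$$g(t,a)=\mathbf 1_{a\le t}-\Pi_t-\frac1T\sum_{s=1}^T(\mathbf 1_{a\le s}-\Pi_s),\qquad D=\frac1T\sum_{t,a}\pi_ag(t,a)^2,$$
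$$\gamma_{t,a}=\frac{\pi_ag(t,a)}{TD},\qquad\gamma_{t,+}=\sum_{a\le t}\gamma_{t,a}.$$
These are the weights of Athey and Imbens, and $\sum_t\gamma_{t,+}=1$.

We also study general linear estimators. Take fixed weights $c_t(a)$ with $\sum_a\pi_ac_t(a)=0$ for each $t$, and fixed centering constants $\mu_{it}$. Under Assumption 5 we set $\mu_{it}=1/2$. The estimator and its estimand are
$$\hat\tau_c=\frac1{NT}\sum_{i,t}c_t(A_i)(Y_{it}-\mu_{it}),\qquad \tau_c=\frac1T\sum_{t,a}\pi_ac_t(a)\,\tau_{t,\infty a}.$$
The choice $c_t(a)=g(t,a)/D$ gives DID with population weights. The choice
$$c_t(a)=\frac{\mathbf 1_{a\le t}}{\Pi_t}-\frac{\mathbf 1_{a>t}}{1-\Pi_t}$$
gives the inverse probability weighted estimator $\hat\tau_{\rm ipw}$, whose estimand under Assumption 4 is $\overline\tau$.

**Example.** Let $Y_{it}(\mathbf a)=\frac12\{1+\prod_{j\ne i}(2w_{jt}-1)\}$. Own treatment has no effect, but each adoption reverses the outcome of every other unit. The difference in means between treated and untreated units in period $t$ equals $\chi_t=\prod_j(2W_{jt}-1)$. It is $\pm1$ however large $N$ is. If all adopters start on the same date, this error repeats in every later period. $\square$

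### 4.2 The Interpretation of the Difference-In-Differences Estimator

The first result says that the interpretation of DID survives interference. Proofs are collected in the Appendix.

**Theorem 1.** *Suppose Assumptions 1–3 and 5 hold. Let $N\to\infty$, with $T\underline\pi$ and $D$ bounded away from zero. Then (i), uniformly over the potential outcomes,*
$$\hat\tau_{\rm did}=\sum_{t,a}\gamma_{t,a}\tau_{t,\infty a}+O_p\left(\sqrt{\frac1N+\frac{mh}{NT}}\right).$$
*Suppose also Assumption 4 holds. Then (ii), the leading term equals $\sum_t\gamma_{t,+}\tau_{t,\infty1}$.*

**Comment 1.** Consider the model $Y_{it}=\alpha_i+\beta_t+\tau W_{it}+s_{it}\big((W_{jt})_{j\ne i}\big)$, with bounded outcomes and arbitrary unknown functions $s_{it}$. The regression that ignores the spillovers estimates $\tau$ with error $O_p(N^{-1/2}+T^{-1/2})$. $\square$

**Comment 2.** As without interference, some DID weights may be negative. The results for $\hat\tau_c$ below allow the researcher to choose other weights. $\square$

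### 4.3 The Randomization Variance

The main result is a finite sample bound. Define
$$\kappa=(2h-1)m+\frac2{\underline\pi},\qquad V_0=\frac1{(NT)^2}\sum_{i,t}\mathbb E\left[c_t(A_i)^2(Y_{it}-\mu_{it})^2\right].$$
The quantity $V_0$ would bound the variance of $\hat\tau_c$ if its $NT$ terms were independent.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Then (i),*
$$\mathbb E[\hat\tau_c-\tau_c]=0,\qquad \mathbb E\left[(\hat\tau_c-\tau_c)^2\right]\le\kappa V_0.$$
*Suppose also Assumptions 4 and 5 hold, $h=1$, and the design is uniform. Then (ii), with no restriction on $m$,*
$$\mathbb E\left[(\hat\tau_{\rm ipw}-\overline\tau)^2\right]\le\frac1N+\frac1T+\frac{1+\log T}{NT}.$$

For the uniform design with $m=N$ and $h=1$, the inflation factor is $\kappa=N+2T+2$. This is the order one would obtain if each observation were correlated only with those in its own row and column. Here every observation may depend on every adoption date.

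**Comment 3.** The reason is a balance between two forces. An interaction among the treatments of $k$ units can be shared by $k$ terms of the estimation error in a given period, and this inflates its variance by a factor of up to $k$. However, the interaction changes whenever one of those units adopts, so it persists for only about $T/k$ periods. The two factors of $k$ cancel, until $k$ is so large that the interaction changes in every period. $\square$

**Example (ctd).** Under Assumption 1, $\mathbb E[\chi_s\chi_t]=(1-2|\Pi_t-\Pi_s|)^N$. In the uniform design the time average of the $\chi_t$ therefore has second moment of order $1/N+1/T$. $\square$

**Comment 4.** The theorem also covers spillover effects. Take any fixed $G_{ij}\ge0$ with $\sum_jG_{ij}=1$ and, following Wang (2021), replace $Y_{it}$ by $\sum_jG_{ij}Y_{jt}$. The assumptions of part (ii) are preserved. The same bound thus holds for the average effect of a unit's adoption on its designated neighbors, whether or not $G$ describes the true interactions. $\square$

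**Comment 5.** The exclusion restrictions need only hold approximately. Changing every potential outcome by at most $\delta$ changes $\hat\tau_c-\tau_c$ by at most $2\delta\max_{t,a}|c_t(a)|$. Spillovers whose memory fades gradually can therefore be handled by letting $h$ grow more slowly than $T$. $\square$

Now suppose that the cohort sizes $N_a=N\pi_a$ are fixed, and that all assignments with these sizes are equally likely. Then $\hat\tau_{\rm did}=\hat\tau_c$ exactly, with $c=g/D$ and constant $\mu_{it}$. Changing a single date now leads to an assignment that the design never produces. We therefore move unit $i$ to date $a$ by having it trade places with a member of that cohort. Let $\mathbf A^{ij}$ be $\mathbf A$ with entries $i$ and $j$ exchanged, and for $N_a>0$ define
$$\overline Y{}^*_t(a)=\frac1{NN_a}\sum_{i=1}^N\sum_{j:A_j=a}Y_{it}(\mathbf A^{ij}),\qquad\tau_c^*=\frac1T\sum_{t,a}\pi_ac_t(a)\overline Y{}^*_t(a).$$
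Without interference $\tau_c^*=\tau_c$.

**Theorem 3.** *Suppose cohort sizes are fixed, with $\underline\pi>0$, and Assumptions 2 and 3 hold. Then $\mathbb E[\hat\tau_c-\tau_c^*]=0$ and $\mathbb E[(\hat\tau_c-\tau_c^*)^2]\le24\kappa V_0$.*

### 4.4 Variance Estimation and Confidence Intervals

The bound in Theorem 2(i) involves only realized outcomes, so it can be estimated by
$$\widehat{\mathbb V}=\frac{\kappa}{(NT)^2}\sum_{i,t}c_t(A_i)^2(Y_{it}-\mu_{it})^2.$$
We do not claim a normal approximation. For confidence intervals we use an exponential inequality instead. Let $b=\max_{t,a}|c_t(a)|$ and $\omega=1+1/(4T\underline\pi)$.

**Theorem 4.** *Suppose Assumptions 1–3 hold. Then (i), $\mathbb E[\widehat{\mathbb V}]\ge\mathbb E[(\hat\tau_c-\tau_c)^2]$.*

*Suppose also Assumption 5 holds and $h=1$. Then (ii), with no restriction on $m$, for all $x>0$,*
$$\mathrm{pr}\left(|\hat\tau_c-\tau_c|>2b\omega\Big(\sqrt{\tfrac{2x}N}+\tfrac xN\Big)+b\sqrt{\tfrac{2x}T}\right)\le2e^{-x}.$$

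Setting $x=\log(2/\alpha)$ gives an interval with coverage at least $1-\alpha$. We have not optimized its constants.

**Comment 6.** The proof shows that the two exclusion restrictions are time reversals of each other. No anticipation yields a martingale when adoptions are revealed from first to last. Invariance to history yields one when they are revealed from last to first. The estimation error is a sum of martingales of these two kinds. $\square$

One might hope for much shorter intervals when the data show no sign of interference. The next result rules this out.

**Lemma 1 (Undetectable Interference).** *Let $m=N$ and $h=1$, and fix any distribution for $\mathbf A$. Suppose an interval covers $\overline\tau$ with probability at least $1-\alpha$ whenever Assumptions 2–5 hold. If it is applied to outcomes that are independent fair coin flips, independent of $\mathbf A$, its expected length is at least $(1-\alpha)T^{-1/2}-T^{-1}$.*

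On such data, and with bounded weights, standard errors clustered by unit are of order $(NT)^{-1/2}$. The usual point estimator is thus robust to arbitrary interference, but the usual standard errors are not.

## 5 Minimax Rates and the Role of Staggering

Let $R$ be the minimax risk
$$R=\inf_{\text{design}}\ \inf_{\hat\tau}\ \sup\ \mathbb E\left[(\hat\tau-\overline\tau)^2\right].$$
A design is any distribution on $\mathbb A^N$, and $\hat\tau$ is any function of the data. The supremum is over potential outcomes satisfying Assumptions 2, 3 and 5, for given $m$, $h_+$ and $h_-$.

**Theorem 5.** *(i) For all $N$, $T$, $m$, $h_+$ and $h_-$,*
$$\frac1{20}\left(\frac1N+\frac{mh}{NT}\right)\le R\le9\left(\frac1N+\frac{mh}{NT}\right).$$
*(ii) If $m=N$, $h=1$, $T\to\infty$ and $N/T\to\infty$, then $TR\to1$.*

*(iii) Among designs whose assignments use at most $K$ distinct finite dates, where $1\le K\le T/2$, the minimax risk is at least $m/(128NK)$.*

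**Comment 7.** Uniformly consistent estimation is possible if and only if $N\to\infty$ and $mh=o(NT)$. Interference leaves the rate $1/N$ unchanged if and only if $mh=O(T)$. With $m=N$, dropping either exclusion restriction while keeping the other corresponds to $h=T$, and the risk is then at least $1/20$. With both restrictions but a single adoption date, it is at least $1/128$. $\square$

**Comment 8.** The design behind the upper bound treats about a third of the units from the start, never treats another third, and staggers the rest. The estimator compares the first two groups and discards the outcomes of the third. The only role of the staggered units is to keep changing the environment in which the comparison is made. $\square$

**Comment 9.** The lower bound in part (ii) uses only potential outcomes that satisfy Assumption 4. Hence $\hat\tau_{\rm ipw}$ with uniform dates is asymptotically minimax in that class, including the constant. The proof of this bound also does not use irreversibility. When $N$ is much larger than $T$, randomizing every unit afresh in every period would not lower the worst-case risk to first order. $\square$

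## 6 Conclusion

Staggered adoption is usually regarded as a complication for DID. When the dates are random, it also protects against interference. Restrictions on which units interact, and on how they interact, can be replaced by restrictions on how long spillovers last and how far ahead they are anticipated. The cost is an additional mean squared error of order $mh/(NT)$, and no design or estimator can improve on the resulting rate. The protection applies to effects of changing one unit's treatment at a time, and it requires wider confidence intervals than those in common use.

## Appendix

Norms and inner products are those of $L^2$ under the design. Write $\psi_{it}=c_t(A_i)(Y_{it}-\mu_{it})$, so that $(NT)^2V_0=\sum_{i,t}\|\psi_{it}\|^2$. Under Assumption 1, let $e_{it}=\psi_{it}-\mathbb E[\psi_{it}\mid\mathbf A_{-i}]$. Then
$$NT(\hat\tau_c-\tau_c)=\sum_{i,t}e_{it},\qquad\mathbb E[e_{it}\mid\mathbf A_{-i}]=0,\qquad\|e_{it}\|\le\|\psi_{it}\|.\tag{A.1}$$
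We use the following consequence of $2xy\le x^2+y^2$. If $|\langle f_s,f_t\rangle|\le r_{st}\|f_s\|\|f_t\|$ with $r$ symmetric and nonnegative, then
$$\Big\|\sum_tf_t\Big\|^2\le\Big(\max_t\sum_sr_{st}\Big)\sum_t\|f_t\|^2.\tag{A.2}$$

**Proof of Theorem 1.** We use Theorem 2(i), which is proved independently below. Take $c=g/D$. Then $\tau_c=\sum_{t,a}\gamma_{t,a}\tau_{t,\infty a}$, $|\tau_c|\le D^{-1/2}$, and $V_0\le1/(4DNT)$. So $\hat\tau_c-\tau_c$ has the stated order.

Let $\bar g_t=N^{-1}\sum_ig(t,A_i)$ and $\eta^2=T^{-1}\sum_t\bar g_t^2$. We have $\dot W_{it}=g(t,A_i)-\bar g_t$ and $\mathbb E[\eta^2]=D/N$. Because $\sum_{i,t}\dot W_{it}=0$ and $|g|\le2$,
$$\Big|\frac1{NT}\sum_{i,t}\dot W_{it}Y_{it}-D\hat\tau_c\Big|\le\frac\eta2,\qquad\frac1{NT}\sum_{i,t}\dot W_{it}^2=\frac1{NT}\sum_{i,t}g(t,A_i)^2-\eta^2=D+O_p(N^{-1/2}).$$
Taking the ratio proves (i). Under Assumption 4, $\tau_{t,\infty a}=\mathbf 1_{a\le t}\tau_{t,\infty1}$, which gives (ii). $\square$

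The proof of Theorem 2 needs two preliminary results.

**Lemma A.1.** *Let $f$ and $f'$ be mean zero functions of the treatment indicators of unit $j$ in the windows of $s$ and $t$, respectively. Under Assumption 1, $|\langle f,f'\rangle|\le\rho_{st}\|f\|\|f'\|$, where*
$$\rho_{st}=\exp\{-2\underline\pi\,(|t-s|-h+1)_+\}.$$

**Proof.** Let $s\le t$, $u=s+h_+$ and $v=t-h_-$, so that $v-u=t-s-h+1$. If $v\le u$, the claim is the Cauchy–Schwarz inequality. Otherwise, since $(W_{jr})_r$ is a Markov chain,
$$\langle f,f'\rangle=\big\langle\mathbb E[f\mid W_{ju}],\mathbb E[f'\mid W_{jv}]\big\rangle.$$
This is zero if either indicator is degenerate. If neither is, its absolute value is at most $\|f\|\|f'\|$ times
$$\mathrm{corr}(W_{ju},W_{jv})=\sqrt{\frac{\Pi_u(1-\Pi_v)}{\Pi_v(1-\Pi_u)}}=e^{-(\ell_v-\ell_u)/2},\qquad\ell_r\equiv\log\frac{\Pi_r}{1-\Pi_r}.\tag{A.3}$$
The logit function has derivative at least four, so $\ell_v-\ell_u\ge4\underline\pi(v-u)$. $\square$

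**Lemma A.2.** *Let $u_1<\dots<u_T$. Set $\delta_t=u_t-u_{t-1}$ for $2\le t\le T$, and $\delta_1=\delta_{T+1}=\infty$. For all real $x_1,\dots,x_T$,*
$$\sum_{s,t}x_sx_te^{-|u_s-u_t|}\le\sum_tx_t^2\left(1+\frac1{\delta_t}+\frac1{\delta_{t+1}}\right).$$

**Proof.** We use the weights $\nu_t=\{\tanh(\delta_t/2)+\tanh(\delta_{t+1}/2)\}/2$, which appear in Leinster and Willerton (2013). Put $r_{ts}=e^{-|u_s-u_t|}$ and $r_{t0}=r_{t,T+1}=0$. For $1\le s\le T+1$,
$$\tanh(\delta_s/2)(r_{t,s-1}+r_{ts})=|r_{ts}-r_{t,s-1}|.$$
The right side sums to two over $s$, so $\sum_sr_{ts}\nu_s=1$. Since $2x_sx_t\le x_s^2\nu_t/\nu_s+x_t^2\nu_s/\nu_t$, the quadratic form is at most $\sum_tx_t^2/\nu_t$. Finally, $1/\nu_t\le\{\coth(\delta_t/2)+\coth(\delta_{t+1}/2)\}/2$ by convexity, and $\coth y\le1+1/y$. $\square$

**Proof of Theorem 2.** First consider part (i). Unbiasedness follows from (A.1).

Let $\mathbb E_j$ integrate out $A_j$. For a set of units $S$, define
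$$f^S=\prod_{j\in S}(I-\mathbb E_j)\prod_{j\notin S}\mathbb E_j\,f.$$
This is the Hoeffding decomposition: $f=\sum_Sf^S$, and components with different $S$ are orthogonal. Because $\mathbb E_ie_{it}=0$ and $e_{it}$ depends on at most $m$ dates, $e_{it}^S=0$ unless $i\in S$ and $|S|\le m$.

Fix $S$ with $|S|=k\le m$, and $i\in S$. For $j\ne i$, let $Q_{jt}$ act on coordinate $j$ as the orthogonal projection onto mean zero functions of the indicators in the window of $t$. By Assumptions 2 and 3, $Q_{jt}e_{it}^S=e_{it}^S$ for every $j\in S\setminus\{i\}$. By Lemma A.1, $Q_{js}Q_{jt}$ has operator norm at most $\rho_{st}$. Operators on different coordinates commute, so
$$|\langle e_{is}^S,e_{it}^S\rangle|=\Big|\Big\langle e_{is}^S,\prod_{j\in S\setminus\{i\}}Q_{js}Q_{jt}\,e_{it}^S\Big\rangle\Big|\le\rho_{st}^{k-1}\|e_{is}^S\|\|e_{it}^S\|.$$
Let $\theta_k=\max_t\sum_s\rho_{st}^{k-1}$. Then $\theta_1=T\le1+1/\underline\pi$. For $k\ge2$, summing the geometric series gives
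$$\theta_k\le2h-1+\frac1{(k-1)\underline\pi}.$$
In both cases $k\theta_k\le\kappa$. By Cauchy–Schwarz over $i\in S$, followed by (A.2),
$$\Big\|\sum_{i\in S}\sum_te_{it}^S\Big\|^2\le k\sum_{i\in S}\Big\|\sum_te_{it}^S\Big\|^2\le\kappa\sum_{i\in S}\sum_t\|e_{it}^S\|^2.$$
Summing over $S$ gives $\|\sum_{i,t}e_{it}\|^2\le\kappa\sum_{i,t}\|e_{it}\|^2$, which proves (i).

Next consider part (ii). Write $v(p)=p(1-p)$. A direct calculation gives
$$e_{it}=c_t(A_i)\left\{(1-\Pi_t)Y_{it}(1,\mathbf A_{-i})+\Pi_tY_{it}(\infty,\mathbf A_{-i})-\tfrac12\right\},$$
so $|e_{it}|\le|c_t(A_i)|/2$. Also $\mathbb E|c_t(A_i)|=2$ and $\mathbb E[c_t(A_i)^2]=1/v(\Pi_t)$. With $Z_t=\sum_ie_{it}$, it follows that
$$\|e_{it}\|^2\le\frac1{4v(\Pi_t)},\qquad\|Z_t\|^2\le N(N-1)+\frac N{4v(\Pi_t)}.\tag{A.4}$$

Each $e_{it}$ is a function of the period $t$ indicators. Hence $e_{it}^S=z_{it}(S)\xi_{S,t}$ for some number $z_{it}(S)$, where
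$$\xi_{S,t}=\prod_{j\in S}\frac{W_{jt}-\Pi_t}{\sqrt{v(\Pi_t)}}.$$
By (A.3), $\langle\xi_{S,s},\xi_{S,t}\rangle=\exp\{-|S|\,|\ell_s-\ell_t|/2\}$. This is the known diagonalization of the one-sided noise operator (e.g., Lifshitz, 2020). Let $z_t(S)=\sum_{i\in S}z_{it}(S)$, so that $z_t(S)^2/|S|\le\sum_iz_{it}(S)^2$. Apply Lemma A.2 with $x_t=z_t(S)$ and $u_t=|S|\ell_t/2$, and sum over nonempty $S$:
$$\Big\|\sum_tZ_t\Big\|^2\le\sum_t\|Z_t\|^2+\sum_tq_t\sum_i\|e_{it}\|^2,\qquad q_t=\frac2{\ell_t-\ell_{t-1}}+\frac2{\ell_{t+1}-\ell_t}.$$
Here $\ell_0=-\infty$ and $\ell_{T+1}=\infty$.

In the uniform design $\underline\pi=1/(T+1)$. The derivative $1/v$ of the logit is convex, so $\ell_t-\ell_{t-1}\ge\underline\pi/v(\Pi_t-\underline\pi/2)$ and $\ell_{t+1}-\ell_t\ge\underline\pi/v(\Pi_t+\underline\pi/2)$. Since $v$ is concave, $q_t\le4(T+1)v(\Pi_t)$. Moreover $\sum_t1/v(\Pi_t)=2(T+1)\sum_{t=1}^Tt^{-1}$. Substituting (A.4),
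$$\Big\|\sum_tZ_t\Big\|^2\le TN(N-1)+\frac{N(T+1)}2(1+\log T)+NT(T+1).$$
Dividing by $(NT)^2$ proves (ii). $\square$

**Proof of Theorem 3.** Let $\psi_i=\sum_t\psi_{it}$, and define the operators
$$(\sigma_{ij}f)(\mathbf A)=f(\mathbf A^{ij}),\qquad K_{ij}=\frac{I-\sigma_{ij}}N,\qquad L_i=\sum_{j\ne i}K_{ij},\qquad L_j^{(i)}=L_j-K_{ij}.$$
They are self-adjoint, with $0\le K_{ij}\le2/N$ and $0\le L_i,L_j^{(i)}\le2$. Because $\sum_jc_t(A_j)=0$, the definitions give $NT(\hat\tau_c-\tau_c^*)=\sum_iL_i\psi_i$. This has mean zero.

*Step 1: reduction to one unit at a time.* Exchanges that do not involve $i$ commute with $L_i$, and hence so does $L_j^{(i)}$. For $i\ne j$,
$$L_iL_j=L_j^{(i)}L_i^{(j)}+(L_j^{(i)}+L_i)K_{ij}.$$
Therefore
$$\langle L_i\psi_i,L_j\psi_j\rangle\le\tfrac12\|L_j^{(i)}\psi_i\|^2+\tfrac12\|L_i^{(j)}\psi_j\|^2+\tfrac8N\|\psi_i\|\|\psi_j\|.$$
Let $\Lambda_i$ be the sum of $I-\sigma_{jl}$ over unordered pairs of units other than $i$. Then $\sum_{j\ne i}L_j^{(i)}=2\Lambda_i/N$. Using $(L_j^{(i)})^2\le2L_j^{(i)}$ and $\|L_i\psi_i\|\le2\|\psi_i\|$, we obtain
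$$\Big\|\sum_iL_i\psi_i\Big\|^2\le12\sum_i\|\psi_i\|^2+\frac4N\sum_i\langle\psi_i,\Lambda_i\psi_i\rangle.\tag{A.5}$$

*Step 2: decay of correlations.* Fix $i$ and condition on $A_i$. Let $S_t$ be the set of other units treated in period $t$. These nested sets form a Markov chain, and their sizes $n_t$ are fixed. Relabeling the other units preserves their distribution and the $\sigma$-field generated by any collection of the $S_t$. So $\Lambda_i$ commutes with conditional expectations given such collections. Decompose $\psi_{it}=\sum_\lambda f_t^\lambda$ into eigenfunctions of $\Lambda_i$ with distinct eigenvalues $\lambda\ge0$. Each $f_t^\lambda$ then depends only on the sets in the window of $t$.

For a function $f$ on $r$-subsets of the other $N-1$ units, let $Pf$ assign to each $(r+1)$-subset the average of $f$ over its $r$-subsets. This operator commutes with $\Lambda_i$. Under the uniform distributions, $P^*P$ adds a random unit and then deletes a random member, so
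$$P^*P=I-\frac{\Lambda_i}{(r+1)(N-1-r)}.$$
Since $(r+1)(N-1-r)\le N^2/4$, the operator $P$ multiplies the norm of a $\lambda$-eigenfunction by at most $e^{-2\lambda/N^2}$.

Suppose $u=s+h_+<v=t-h_-$. By the Markov property,
$$\langle f_s^\lambda,f_t^\lambda\rangle=\big\langle P^{\,n_v-n_u}\,\mathbb E[f_s^\lambda\mid S_u],\ \mathbb E[f_t^\lambda\mid S_v]\big\rangle.$$
Because $N\underline\pi\ge1$, we have $n_v-n_u\ge N\underline\pi(v-u)-1\ge N\underline\pi(t-s-h)$. Hence, for all $s$ and $t$,
$$|\langle f_s^\lambda,f_t^\lambda\rangle|\le\exp\{-2\lambda\underline\pi(|t-s|-h)_+/N\}\,\|f_s^\lambda\|\|f_t^\lambda\|.$$

*Step 3: summation.* For $\lambda>0$, these coefficients have row sums at most $2h+1+N/(\lambda\underline\pi)$. By (A.2),
$$\langle\psi_i,\Lambda_i\psi_i\rangle=\sum_\lambda\lambda\Big\|\sum_tf_t^\lambda\Big\|^2\le(2h+1)\sum_t\langle\psi_{it},\Lambda_i\psi_{it}\rangle+\frac N{\underline\pi}\sum_t\|\psi_{it}\|^2.$$
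At most $(m-1)N$ of the exchanges in $\Lambda_i$ can alter $\psi_{it}$, so $\langle\psi_{it},\Lambda_i\psi_{it}\rangle\le2(m-1)N\|\psi_{it}\|^2$. Average over $A_i$, substitute in (A.5), and use $\|\psi_i\|^2\le T\sum_t\|\psi_{it}\|^2$. The resulting multiple of $\sum_{i,t}\|\psi_{it}\|^2$ is
$$12T+8(2h+1)(m-1)+4/\underline\pi\le24\kappa,$$
where we used $T\le1+1/\underline\pi$. $\square$

For Theorem 4 we embed the design in continuous time. Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$, and let $B_i(u)=\mathbf 1_{U_i\le u}$. Define the dates by $W_{it}=B_i(\Pi_t)$. The forward and backward filtrations are $\mathcal F_u=\sigma(B(v):v\le u)$ and $\mathcal G_u=\sigma(B(v):v\ge u)$. For processes $H=(H_1,\dots,H_N)$, put
$$M^+(H)=\sum_i\Big\{H_i(U_i)-\int_0^{U_i}\frac{H_i(u)}{1-u}du\Big\},\qquad M^-(H)=\sum_i\Big\{H_i(U_i)-\int_{U_i}^1\frac{H_i(u)}u\,du\Big\}.$$

**Lemma A.3.** *If $H$ is predictable for the forward filtration and $|H_i|\le\beta$, then for $|\lambda|\beta<1$,*
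$$\log\mathbb E\,e^{\lambda M^+(H)}\le\frac{N\lambda^2\beta^2}{2(1-|\lambda|\beta)}.$$
*The same holds for $M^-(H)$ if $H$ is predictable in reversed time.*

**Proof.** The process $B_i$ has intensity $\mathbf 1_{U_i\ge u}/(1-u)$, and no two units jump together. Thus
$$\mathcal E=\prod_i\{1+\lambda H_i(U_i)\}\exp\Big\{-\lambda\int_0^{U_i}\frac{H_i(u)}{1-u}du\Big\}$$
is the terminal value of a stochastic exponential. That process is a nonnegative local martingale starting at one, so $\mathbb E[\mathcal E]\le1$. For $|y|\le y_0<1$, we have $y-\log(1+y)\le y_0^2/\{2(1-y_0)\}$. Apply this to each $y=\lambda H_i(U_i)$, with $y_0=|\lambda|\beta$, to bound $e^{\lambda M^+(H)}/\mathcal E$. The statement for $M^-$ follows by replacing $U_i$ with $1-U_i$. $\square$

**Proof of Theorem 4.** Part (i) follows from $\mathbb E[\widehat{\mathbb V}]=\kappa V_0$ and Theorem 2.

For part (ii), write $e_{it}=e_{it}(U_i)$. The function $e_{it}(\cdot)$ is determined by $(W_{jt})_{j\ne i}$. It integrates to zero, and its values lie in an interval of length $b$. Let $e_{it}^+(u)$ and $e_{it}^-(u)$ be its averages over $(u,1)$ and $(0,u)$.

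*Step 1: removing the dependence on the exact own date.* Define
$$J_i^+(u)=\sum_t\mathbf 1_{u>\Pi_t}\{e_{it}(u)-e_{it}^+(u)\},\qquad J_i^-(u)=\sum_t\mathbf 1_{u<\Pi_t}\{e_{it}(u)-e_{it}^-(u)\}.$$
These are predictable in forward and reversed time, respectively, and are bounded by $Tb$. The derivatives of $e_{it}^+$ and $e_{it}^-$ are $(e_{it}^+-e_{it})/(1-u)$ and $(e_{it}-e_{it}^-)/u$. Integrating gives
$$M^+(J^+)=\sum_{i,t}(1-W_{it})\{e_{it}-e_{it}^+(\Pi_t)\},\qquad M^-(J^-)=\sum_{i,t}W_{it}\{e_{it}-e_{it}^-(\Pi_t)\}.$$
Let $d_{it}=e_{it}^-(\Pi_t)-e_{it}^+(\Pi_t)$, or zero if $\Pi_t\in\{0,1\}$. Since $e_{it}(\cdot)$ integrates to zero,
$$\sum_{i,t}e_{it}=M^+(J^+)+M^-(J^-)+\sum_tX_t,\qquad X_t=\sum_id_{it}(W_{it}-\Pi_t).$$
Here $|d_{it}|\le b$, $|X_t|\le Nb$ and $\mathbb E[X_t]=0$.

*Step 2: the forward-backward identity.* Let $t<T$ and $\Pi_t<u<\Pi_{t+1}$. Given $\mathcal G_u$, the $U_j$ with $B_j(u)=1$ are independent and uniform on $(0,u)$. So $d_{it}(u)\equiv\mathbb E[d_{it}\mid\mathcal G_u]$ is a function of $u$ and $(B_j(u))_{j\ne i}$, and
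$$\mathbb E[X_t\mid\mathcal G_u]=\sum_id_{it}(u)\,\Pi_t(1-u)\left\{\frac{B_i(u)}u-\frac{1-B_i(u)}{1-u}\right\}.$$
Set $H_i(u)=d_{it}(u)\Pi_t(1-u)/\pi_{t+1}$ on each such interval, and zero elsewhere. Then $|H_i|\le b/(4\underline\pi)$.

The process $H$ is predictable in reversed time. Replacing each $B_j(u)$ by $B_j(u-)$ makes it predictable in forward time. Almost surely this changes neither $H_i(U_i)$ nor any integral, because $H_i$ does not involve $B_i$. The terms $H_i(U_i)$ therefore cancel, and
$$M^+(H)-M^-(H)=\sum_{t<T}\widetilde X_t,\qquad\widetilde X_t\equiv\frac1{\pi_{t+1}}\int_{\Pi_t}^{\Pi_{t+1}}\mathbb E[X_t\mid\mathcal G_u]\,du.$$
With $\widetilde X_T=0$, we obtain
$$NT(\hat\tau_c-\tau_c)=M^+(J^++H)+M^-(J^--H)+\sum_t(X_t-\widetilde X_t).\tag{A.6}$$

*Step 3: tail bounds.* Lemma A.3 applies to the first two terms of (A.6), with $\beta=Tb\omega$. For the third, $X_t-\widetilde X_t$ is $\mathcal G_{\Pi_t}$-measurable. For $t<T$, Jensen's inequality over $u$ and Hoeffding's lemma conditional on $\mathcal G_u$ give
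$$\mathbb E\big[e^{\lambda(X_t-\widetilde X_t)}\mid\mathcal G_{\Pi_{t+1}}\big]\le e^{\lambda^2N^2b^2/2}.$$
The same bound holds unconditionally for $t=T$. By iteration, the third term has log moment generating function at most $\lambda^2TN^2b^2/2$.

Call these three bounds $\phi_1,\phi_2,\phi_3$. Choose $\lambda_1,\lambda_2,\lambda_3>0$ in their domains. Apply Hölder's and Markov's inequalities with $1/\lambda=\sum_k1/\lambda_k$. This shows that (A.6) exceeds $\sum_k\{x+\phi_k(\lambda_k)\}/\lambda_k$ with probability at most $e^{-x}$. Minimizing over each $\lambda_k$ gives the threshold
$$2Tb\omega\big(\sqrt{2Nx}+x\big)+Nb\sqrt{2Tx}.$$
The lower tail is handled identically. Dividing by $NT$ finishes the proof. $\square$

**Proof of Lemma 1.** Define $\zeta$ on the integers modulo four by $\zeta(0)=\zeta(1)=1$ and $\zeta(2)=\zeta(3)=-1$. Draw independent fair signs $\epsilon_{it}$ and independent uniform residues $\varphi_t$. Set
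$$x_t(\mathbf a)=\varphi_t+\sum_j\epsilon_{jt}w_{jt},\qquad Y_{it}(\mathbf a)=\tfrac12\{1+\epsilon_{it}\zeta(x_t(\mathbf a))\}.$$
Every realization satisfies Assumptions 2–5 with $h=1$. Write $x_t=x_t(\mathbf A)$. The pairs $(\zeta(x_t),\zeta(x_t+1))$ are uniform on $\{-1,1\}^2$, independent over $t$, and independent of $(\mathbf A,\epsilon)$. So the outcomes are independent fair coin flips, independent of $\mathbf A$, and the signs $\zeta(x_t+1)$ are independent of the data.

Since $\zeta(x-z)=-z\,\zeta(x+1)$ for $z=\pm1$,
$$\overline\tau=\frac1{NT}\sum_{i,t}(2W_{it}-1)\left(Y_{it}-\tfrac12\right)+\frac1{2T}\sum_t\zeta(x_t+1).$$
Given the data, $\overline\tau$ thus lies on a lattice with spacing $1/T$, and no point has probability above $T^{-1/2}$. An interval of length $L$ covers it with conditional probability at most $(TL+1)T^{-1/2}$. Taking expectations gives $1-\alpha\le(T\,\mathbb E[L]+1)T^{-1/2}$. $\square$

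**Proof of Theorem 5.** *Upper bounds.* For $0<\eta<1$, take $\pi_1=\pi_\infty=(1-\eta)/2$ and $\pi_a=\eta/(T-1)$ otherwise. Let $c_t(a)=(\mathbf 1_{a=1}-\mathbf 1_{a=\infty})/\pi_1$, so that $\tau_c=\overline\tau$. Theorem 2(i) gives
$$R\le\frac{(2h-1)m+2T/\eta}{(1-\eta)NT}.$$
The choice $\eta=1/3$ proves the upper bound in (i). The choice $\eta=\sqrt{T/N}$ gives $\limsup TR\le1$ in (ii).

*Lower bound in (i).* We draw the potential outcomes from a prior built from independent fair signs. Each observed outcome involves at most one sign, whose index is determined by $\mathbf A$. Under any design, the signs that do not enter the observed outcomes therefore remain independent and fair given the data. The maximum risk of any estimator is at least the expected posterior variance of $\overline\tau$.

First let $Y_{it}(\mathbf a)=(1+\epsilon_{i1})/2$ if $a_i=1$, and $(1-\epsilon_{i0})/2$ otherwise. The effect for unit $i$ is $(\epsilon_{i0}+\epsilon_{i1})/2$, and only one of its two signs is seen. Hence $R\ge1/(4N)$.

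Next form $\lfloor N/m\rfloor$ disjoint groups of $m$ units, and $\lfloor T/h\rfloor$ disjoint blocks of $h$ consecutive periods. A cell $C$ is the product of a group and a block, and carries two signs $\epsilon_{C0}$ and $\epsilon_{C1}$. If its block starts in period $t_0$, then period $t_0+h_+$ lies in the window of every period of the block. Let $p_C(\mathbf a)\in\{0,1\}$ be the parity of the number of units in the group that are treated in period $t_0+h_+$. Set
$$Y_{it}(\mathbf a)=\tfrac12\left\{1+(2w_{it}-1)\,\epsilon_{C,p_C(\mathbf a)}\right\}\qquad\text{for }(i,t)\in C,\tag{A.7}$$
and $Y_{it}=1/2$ outside the cells. These outcomes satisfy the assumptions.

Changing $a_i$ from $\infty$ to $1$ reverses the parity. The effect is therefore $(\epsilon_{C0}+\epsilon_{C1})/2$ throughout the cell, whatever the other dates are. Exactly one sign per cell is seen, so
$$R\ge\Big\lfloor\frac Nm\Big\rfloor\Big\lfloor\frac Th\Big\rfloor\,\frac14\Big(\frac{mh}{NT}\Big)^2\ge\frac{mh}{16NT}.$$
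Combining the two bounds proves (i).

*Lower bound in (ii).* Use (A.7) with $m=N$ and $h=1$, so that each period is one cell, but change the prior. Given $\vartheta\in[-\delta,\delta]$, let the $T$ pairs of signs be independent. With probability $|\vartheta|$, both signs in a pair equal the sign of $\vartheta$. Otherwise they are $(1,-1)$ or $(-1,1)$ with equal probability. Then $\mathbb E[\overline\tau\mid\vartheta]=\vartheta$ and $\mathbb E[(\overline\tau-\vartheta)^2]\le\delta/T$.

Under any design, the observed signs are independent with mean $\vartheta$, and the Fisher information is $T/(1-\vartheta^2)$. Give $\vartheta$ the cosine-squared density on $[-\delta,\delta]$, whose information is less than $10/\delta^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\vartheta$ from below by the reciprocal of the sum of the expected Fisher information and the prior information. By the triangle inequality,
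$$\sqrt R\ge\left(\frac T{1-\delta^2}+\frac{10}{\delta^2}\right)^{-1/2}-\sqrt{\frac\delta T}.$$
Taking $\delta=T^{-1/4}$ gives $\liminf TR\ge1$.

*Part (iii).* Use the same groups as in (i), and $2K$ blocks of length $\lfloor T/(2K)\rfloor\ge T/(4K)$. Take independent fair signs in (A.7), but compute the parity in the current period $t$. The assumptions hold, and the effect in each cell is again $(\epsilon_{C0}+\epsilon_{C1})/2$. At least $K$ blocks contain no adoption date. In their cells the parity is constant, so one sign is not seen. The posterior variance is therefore at least
$$\Big\lfloor\frac Nm\Big\rfloor\,K\,\frac14\Big(\frac m{4NK}\Big)^2\ge\frac m{128NK}.\qquad\square$$

## References

Athey, S. and G. Imbens (2018). Design-based analysis in difference-in-differences settings with staggered adoption. arXiv:1808.05293.

Basse, G. and E. Airoldi (2018). Limitations of design-based causal inference and A/B testing under arbitrary and network interference. *Sociological Methodology* 48.

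Benjamini, I., G. Kalai and O. Schramm (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS* 90.

Bojinov, I. and N. Shephard (2019). Time series experiments and causal estimands: exact randomization tests and trading. *Journal of the American Statistical Association* 114.

Choi, D. (2024). Agnostic characterization of interference in randomized experiments. arXiv:2410.13142.

Cortez, M., M. Eichhorn and C. L. Yu (2022). Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.

Gill, R. and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Halloran, M. E. and C. Struchiner (1995). Causal inference in infectious diseases. *Epidemiology* 6.

Han, K. W., I. Bojinov and G. Basse (2021). Population interference in panel experiments. arXiv:2103.00553.

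Kandiros, V., C. Harshaw and F. Sävje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and E. Airoldi (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Kipnis, C. and S. R. S. Varadhan (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics* 104.

Leinster, T. and S. Willerton (2013). On the asymptotic magnitude of subsets of Euclidean space. *Geometriae Dedicata* 164.

Lifshitz, N. (2020). Hypergraph removal lemmas via robust sharp threshold theorems. *Discrete Analysis*.

Lyons, T. and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

Papadogeorgou, G., K. Imai, J. Lyall and F. Li (2022). Causal inference with spatio-temporal data: estimating the effects of airstrikes on insurgent violence in Iraq. *Journal of the Royal Statistical Society, Series B* 84.

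Roth, J. and P. Sant'Anna (2023). Efficient estimation for staggered rollout designs. *Journal of Political Economy Microeconomics* 1.

Sato, A. and S. Sugasawa (2026). Difference-in-differences under local dependence on networks. arXiv:2602.01631.

Sävje, F., P. Aronow and M. Hudgens (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49.

Sudijono, T., E. Dobriban and E. Tchetgen Tchetgen (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Tagawa, H. (2026). Identification and estimation of staggered difference-in-differences with network spillovers. arXiv:2605.15119.

Wang, Y. (2021). Causal inference under temporal and spatial interference. arXiv:2106.15074.

Xu, R. (2023). Difference-in-differences with interference. arXiv:2306.12003.
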